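# Lax-Oleinik-type formulas and efficient algorithms for high-dimensional nonconvex optimal control problems with submodular costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation formulas make Hamilton-Jacobi equations computable in high dimension mainly when the underlying optimization problem is convex. In this paper, we treat state-dependent costs that may be nonconvex and may couple all $n$ coordinates. The velocity lies in a box, the control cost is convex and separable, and additive Brownian noise is allowed. For Lipschitz submodular running and initial costs, we prove that the optimal value is exactly a maximum of sums of values of one-dimensional problems.

Let $L$ be the sum of the coordinatewise Lipschitz constants. Without noise, our algorithm finds the global optimum within $\epsilon L$ using $O(n\epsilon^{-5})$ cost evaluations. With noise, $n(2/\epsilon)^{O(1/\epsilon)}$ evaluations give the value with expected error $\epsilon L$.

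We also prove two converses for problems without noise. For every sign pattern of the mixed derivatives of time-dependent costs, we determine the exponent of the evaluation complexity up to a constant factor. In particular, one wrong sign in the running cost forces exponentially many evaluations at inverse polynomial accuracy. Finally, we consider classes of costs generated from $C^2$ interactions by sums, coordinate substitutions, translations and nonnegative rescalings. Each such class is convex, submodular, or NP-hard.

## 1 Introduction

Optimal control problems for interacting agents, such as vehicle platoons or chains of coupled oscillators, have many state variables, and their costs are often nonconvex. We study the problem

$$
V(\mathbf x,t)=\inf_{\boldsymbol\alpha}\ \mathbb E\left[\int_0^t\Big(\ell(\mathbf X(s),t-s)+\sum_{i=1}^n r_i(\alpha_i(s))\Big)ds+\Phi(\mathbf X(t))\right], \tag{1}
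$$

where

$$
\mathbf X(s)=\mathbf x-\int_0^s\boldsymbol\alpha(\tau)\,d\tau+\sigma W(s),\qquad \boldsymbol\alpha(s)\in\prod_{i=1}^n[-b_i,a_i].
$$

Here $\ell$ is the running cost, $\Phi$ is the initial cost, and each $r_i$ is convex. The matrix $\sigma$ is constant, $W$ is a Brownian motion, and controls are progressively measurable for its filtration. When $\sigma=0$, the curve $s\mapsto\mathbf X(t-s)$ is a deterministic trajectory that ends at $\mathbf x$.

For Lipschitz data, $V$ is the viscosity solution [10] of the Hamilton-Jacobi partial differential equation (HJ PDE)

$$
\frac{\partial V}{\partial t}+\sum_{i=1}^nK_i\Big(\frac{\partial V}{\partial x_i}\Big)-\ell(\mathbf x,t)=\frac12\operatorname{tr}(\sigma\sigma^T\nabla^2V),\qquad V(\cdot,0)=\Phi, \tag{2}
$$

where $K_i(p)=\max_{v\in[-b_i,a_i]}\{pv-r_i(v)\}$.

The cost of solving (2) on a grid is exponential in $n$. For first-order equations without state dependence, Darbon and Osher [7] avoided grids by evaluating Hopf formulas with convex optimization. Chen, Darbon and Meng [4] obtained a Lax-Oleinik-type formula for a state-dependent case. After an affine change of variables, it is the case $\sigma=0$, $r_i=0$ and $\ell=\frac12\|\mathbf x\|^2$. Their algorithms require $\Phi$ to be convex or a minimum of finitely many convex functions. A companion paper [5] treats piecewise affine potentials. These authors proposed their coordinatewise solver as a building block for broader problems. This raises a question: which coupled problems can be solved with one-dimensional solvers, and can any other method do better?

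Nonconvexity is the main obstacle. The formulas proposed in [6] for general state-dependent Hamiltonians lead to nonconvex optimization problems, with no polynomial bound for finding the global optimum. The exact decompositions of [3] require a target that is a union or an intersection of targets for subsystems.

In this paper, we replace convexity by *submodularity*. For a smooth function, this means that all mixed second derivatives are nonpositive. The pure second derivatives are unrestricted. One example is

$$
\ell(\mathbf x,s)=\sum_iU_i(x_i,s)+\sum_{i<j}\psi_{ij}(x_i-x_j),
$$

with arbitrary $U_i$ and convex $\psi_{ij}$, which includes Frenkel-Kontorova and lattice double-well potentials. Other examples are indefinite quadratic forms with nonpositive off-diagonal entries and concave functions of $\sum_ix_i$. Under the Lipschitz assumption (A1) of Section 2, we prove the following.

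- For submodular $\ell$ and $\Phi$, the value $V$ is a maximum of sums of values of one-dimensional problems, with or without noise (Theorem 1).
- At one point, $V$ can be approximated within $\epsilon L$ with a number of evaluations that is linear in $n$. The dependence on $1/\epsilon$ is polynomial without noise (Theorem 2). With noise it is exponential, and the error bound holds in expectation (Theorem 3).
- For $\sigma=0$ and time-dependent costs, we classify all sign patterns of the mixed derivatives (Theorem 4). One wrong sign is harmless when $\ell=0$, but in $\ell$ it restores the curse of dimensionality (Corollary 1).
- For $\sigma=0$, convexity and submodularity are the only alternatives to NP-hardness among the classes of costs defined in Section 4.2 (Theorem 5).

Several ingredients come from earlier work. The closest is Bach's theory [1] of static submodular minimization on continuous domains, which contains a duality with separable functions. Our Lemma 2 is Edmonds' greedy construction [9] in that setting, and Lemma 1 is Topkis' comparison principle [22]. Exact convex relaxations of nonconvex scalar variational problems appear in [15, 19], and ordered families of linearly tilted problems appear in [2]. The analysis of our iteration follows the perturbed-leader argument of [16]; see also [14].

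After discretization, some polynomial bound for $\sigma=0$ would also follow from general submodular minimization [11]. Our iteration needs only one-dimensional control solvers, and its number of rounds is independent of $n$. Sampled scenario trees are also classical [17, 20], but the standard bounds on their branching grow with the dimension of the decisions. Our formula removes this dependence. For convex multistage problems, see [18]. Theorem 5 is analogous to the classification of finite-domain problems in [21]. Other uses of submodularity in control are surveyed in [8].

Section 2 derives the representation formula, and Section 3 turns it into algorithms. Section 4 gives the converse results, and Section 5 lists open questions. The error estimates and the proofs of the converse results are in the Appendix.

## 2 Analytical solutions

We write $\vee$ and $\wedge$ for the componentwise maximum and minimum. A function $f$ on a box is *submodular* if

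$$
f(\mathbf z\vee\mathbf z')+f(\mathbf z\wedge\mathbf z')\le f(\mathbf z)+f(\mathbf z').
$$

Equivalently [22], all the mixed differences

$$
\Delta_{ij}f=f(\mathbf z+\delta\mathbf e_i+\delta'\mathbf e_j)-f(\mathbf z+\delta\mathbf e_i)-f(\mathbf z+\delta'\mathbf e_j)+f(\mathbf z)
$$

with $i\neq j$ and $\delta,\delta'>0$ are nonpositive. We use two assumptions.

**(A1)** We have $t=1$ and $a_i,b_i\in(0,1]$, and each row of $\sigma$ has Euclidean norm at most $1$. There are constants $L_i>0$ such that $r_i$ is convex and $L_i$-Lipschitz, and

$$
|\Phi(\mathbf z)-\Phi(\mathbf z')|\le\sum_iL_i|z_i-z_i'|,\qquad
|\ell(\mathbf z,s)-\ell(\mathbf z',s')|\le\sum_iL_i\big(|z_i-z_i'|+|s-s'|\big).
$$

We set $L=\sum_iL_i$.

**(A2)** The functions $\Phi$ and $\ell(\cdot,s)$, $0\le s\le1$, are submodular.

The normalization of $t$, $a_i$, $b_i$ and $\sigma$ is obtained by rescaling time and the coordinates. When $\sigma=0$, we take a trivial probability space and require the assumptions only on $\mathbf x+[-1,1]^n$.

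We will apply the same argument to (1), to its discretization, and to a sampled version of it. The following definition covers all three. A *lattice problem* consists of:

- a measure space $(\Xi,\mu)$ of total mass $2$;
- nonempty sets $\mathcal Y_1,\dots,\mathcal Y_n$ of measurable functions $\Xi\to[-1,1]$, each closed under $\vee$ and $\wedge$;
- bounded functionals $c_i$ on $\mathcal Y_i$ with $c_i(y\vee y')+c_i(y\wedge y')\le c_i(y)+c_i(y')$;
- a function $f(\xi,\mathbf z)$ on $\Xi\times[-1,1]^n$ that is integrable in $\xi$, submodular in $\mathbf z$, and $L_i$-Lipschitz in $z_i$.

We abbreviate $\int G(\xi,y(\xi))\,d\mu(\xi)$ to $\int G(y)$. The objective is

$$
J(\mathbf y)=\sum_ic_i(y_i)+\int f(\mathbf y),\qquad \mathbf y\in\prod_i\mathcal Y_i .
$$

### 2.1 One-dimensional problems

We need one property of scalar problems: their minimizers depend monotonically on the cost.

**Lemma 1.** *Let $k\ge0$. Suppose that $y$ minimizes $kc_i+\int G$ and $y'$ minimizes $kc_i+\int G'$ over $\mathcal Y_i$, with all integrals finite. If $(G-G')(\xi,\cdot)$ is strictly increasing for almost every $\xi$, then $y\le y'$ almost everywhere.*

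*Proof.* Compare $y$ with $y\wedge y'$ and $y'$ with $y\vee y'$, and add the two inequalities. The assumption on $c_i$ leaves

$$
\int_{\{y>y'\}}\big[(G-G')(y)-(G-G')(y')\big]\le0 .
$$

The integrand is positive, so the set $\{y>y'\}$ is null. ∎

### 2.2 Separable minorants

A *separable minorant* of $f$ is a tuple of functions $f_i(\xi,z_i)$, integrable in $\xi$ and $L_i$-Lipschitz in $z_i$, such that

$$
\sum_if_i(\xi,z_i)\le f(\xi,\mathbf z)\qquad\text{for almost every }\xi\text{ and all }\mathbf z .
$$

It defines $n$ one-dimensional problems, with values

$$
J_i(f_i)=\inf_{y\in\mathcal Y_i}\Big\{c_i(y)+\int f_i(y)\Big\}.
$$

Clearly $\sum_iJ_i(f_i)\le\inf J$.

We now construct a minorant that touches $f$ along a given ordered family of points. Fix $\xi$ and omit it from the notation. Let

$$
-\mathbf 1=\mathbf y^0\le\mathbf y^1\le\dots\le\mathbf y^Q\le\mathbf y^{Q+1}=\mathbf 1 .
$$

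Join each point to the next by raising the coordinates $1,\dots,n$ one at a time. Set $f_i(-1)=f(-\mathbf 1)/n$. Along each segment on which coordinate $i$ moves, let $f_i$ have the same increments as $f$. We call $(f_1,\dots,f_n)$ the *sweep* of $f$ through $\mathbf y^1,\dots,\mathbf y^Q$. It is measurable in $\xi$ whenever these points are.

**Lemma 2.** *The sweep is a separable minorant, and $\sum_if_i(y_i^q)=f(\mathbf y^q)$ for every $q$.*

*Proof.* The Lipschitz bounds and the equalities hold by construction. Fix $\mathbf z$, and consider a segment from $\mathbf u$ to $\mathbf u'$ on which coordinate $i$ moves. We claim that

$$
f(\mathbf u'\wedge\mathbf z)-f(\mathbf u\wedge\mathbf z)\ \ge\ f_i(u_i'\wedge z_i)-f_i(u_i\wedge z_i).
$$

If $z_i\le u_i$, both sides vanish. Otherwise, both are increments of $f$ as coordinate $i$ rises from $u_i$ to $u_i'\wedge z_i$. The other coordinates are $u_j\wedge z_j$ on the left and $u_j$ on the right, so submodularity gives the claim. Summing over all segments gives $f(\mathbf z)\ge\sum_if_i(z_i)$. ∎

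The following iteration alternates between one-dimensional problems and sweeps.

> **Algorithm 1.** *Input:* a lattice problem with finite sets $\mathcal Y_i$, and an integer $Q\ge1$.
>
> Set $F_i^0=0$. For $k=1,\dots,Q^2$:
>
> 1. For each $i$ and each $q=1,\dots,Q$, choose
> $$y_i^{k,q}\in\operatorname*{arg\,min}_{y\in\mathcal Y_i}\Big\{kc_i(y)+\int\big(F_i^{k-1}(y)-2qL_iy\big)\Big\}.$$
> 2. Let $(f_1^k,\dots,f_n^k)$ be the sweep of $f$ through $\mathbf y^{k,1},\dots,\mathbf y^{k,Q}$. Set $F_i^k=F_i^{k-1}+f_i^k$.
>
> *Output:* an iterate $\mathbf y^*$ with the smallest value of $J$, and the functions $\bar f_i=F_i^{Q^2}/Q^2$.

Lemma 1 gives $\mathbf y^{k,1}\le\dots\le\mathbf y^{k,Q}$, so the sweep is well defined. The tuple $(\bar f_i)$ is an average of separable minorants, and hence is one itself.

**Proposition 1.** *The output of Algorithm 1 satisfies*

$$
\sum_iJ_i(\bar f_i)\le\min J\le J(\mathbf y^*)\le\sum_iJ_i(\bar f_i)+\frac{16L}{Q}.
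$$

*Proof.* Only the last inequality needs proof. Fix $i$, and let $\hat y^{k,q}$ attain

$$
\Psi^{k,q}=\min_{y\in\mathcal Y_i}\Big\{kc_i(y)+\int\big(F_i^k(y)-2qL_iy\big)\Big\}.
$$

The objective here is the objective in step 1 plus $\int f_i^k$. The minimum in step 1 is at least $\Psi^{k-1,q}+c_i(y_i^{k,q})$. Therefore

$$
\Psi^{k,q}\ge\Psi^{k-1,q}+c_i(y_i^{k,q})+\int f_i^k(\hat y^{k,q}). \tag{3}
$$

Both functions $z\mapsto2L_iz\pm f_i^k(\xi,z)$ are strictly increasing. With the conventions $y_i^{k,0}=-1$ and $y_i^{k,Q+1}=1$, Lemma 1 gives

$$
y_i^{k,q-1}\le\hat y^{k,q}\le y_i^{k,q+1}.
$$

The function $y_i^{k,q}$ lies between the same bounds. By telescoping, $\sum_q|\hat y^{k,q}-y_i^{k,q}|\le4$ almost everywhere. Since $\mu(\Xi)=2$,

$$
\sum_q\int\big|f_i^k(\hat y^{k,q})-f_i^k(y_i^{k,q})\big|\le8L_i. \tag{4}
$$

The term $\int2qL_iy$ has absolute value at most $4qL_i$, so

$$
\Psi^{Q^2,q}-\Psi^{0,q}\le Q^2J_i(\bar f_i)+8qL_i .
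$$

Sum (3) over $k$ and $q$, use (4), and divide by $Q^3$. We obtain

$$
\frac1{Q^3}\sum_{k,q}\Big(c_i(y_i^{k,q})+\int f_i^k(y_i^{k,q})\Big)\le J_i(\bar f_i)+\frac{4(Q+1)L_i}{Q^2}+\frac{8L_i}{Q}\le J_i(\bar f_i)+\frac{16L_i}{Q}.
$$

Now sum over $i$. By the equalities in Lemma 2, the left-hand side becomes the average of the numbers $J(\mathbf y^{k,q})$, which is at least $J(\mathbf y^*)$. ∎

### 2.3 General high-dimensional case

We first remove the finiteness assumption.

**Proposition 2.** *Every lattice problem has a separable minorant with $\sum_iJ_i(f_i)=\inf J$.*

*Proof.* Let $\mathcal M$ be the set of separable minorants with $f_i(\xi,-1)=f(\xi,-\mathbf 1)/n$. Identify each one with its tuple of derivatives in $L^2(\Xi\times[-1,1])^n$. The set $\mathcal M$ is bounded and convex. It is also closed: along a subsequence, convergence in $L^2$ gives uniform convergence of $f_i(\xi,\cdot)$ for almost every $\xi$. Hence $\mathcal M$ is weakly compact.

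For $\mathbf y\in\prod_i\mathcal Y_i$ and $\delta>0$, the condition

$$
\sum_i\Big(c_i(y_i)+\int f_i(y_i)\Big)\ge\inf J-\delta \tag{5}
$$

defines a weakly closed subset of $\mathcal M$. Take finitely many such conditions. By distributivity, the functions $y_i$ that occur in them generate a finite sublattice of $\mathcal Y_i$. Proposition 1, applied to these sublattices with $Q$ large, gives an element of $\mathcal M$ that satisfies all the chosen conditions.

By compactness, one element of $\mathcal M$ satisfies (5) for all $\mathbf y$ and $\delta$. For this element, $\sum_iJ_i(f_i)\ge\inf J$. ∎

We return to (1). Every trajectory satisfies $\mathbf X(s)\in\mathcal B(s):=\mathbf x+\sigma W(s)+[-1,1]^n$. Let $\mathcal S$ be the set of families $(\ell_i,\Phi_i)_{i=1}^n$ of integrable random functions, $L_i$-Lipschitz in one space variable, such that almost everywhere

$$
\sum_i\ell_i(z_i,1-s)\le\ell(\mathbf z,1-s)\ \text{ on }\mathcal B(s),\qquad \sum_i\Phi_i(z_i)\le\Phi(\mathbf z)\ \text{ on }\mathcal B(1).
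$$

We require $s\mapsto\ell_i(\cdot,1-s)$ to be progressively measurable. Define

$$
V_i(x_i;\ell_i,\Phi_i)=\inf_{\alpha_i}\ \mathbb E\left[\int_0^1\big(\ell_i(X_i(s),1-s)+r_i(\alpha_i(s))\big)ds+\Phi_i(X_i(1))\right]. \tag{6}
$$

When $\sigma=0$, this is a deterministic problem on the line. With noise, its state is still scalar, but its costs and controls may depend on the past of all components of $W$.

**Theorem 1.** *Under (A1) and (A2), the value of (1) is*

$$
V(\mathbf x,1)=\max_{(\ell_i,\Phi_i)\in\mathcal S}\ \sum_{i=1}^nV_i(x_i;\ell_i,\Phi_i). \tag{7}
$$

*For a maximizing family, each component of an optimal control of (1) is optimal in (6).*

*Proof.* Let $\Xi$ be the disjoint union of $[0,1]\times\Omega$ and a copy of the sample space $\Omega$. The first part carries the progressive $\sigma$-algebra and the measure $ds\otimes\mathbb P$. The second carries $\mathbb P$. On these two parts, respectively, set

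$$
f=\ell(\mathbf x-\mathbf z+\sigma W(s),1-s),\qquad f=\Phi(\mathbf x-\mathbf z+\sigma W(1)).
$$

Let $\mathcal Y_i$ consist of the processes $y(s)=\int_0^s\alpha_i$, with the value $y(1)$ on the second part. Set $c_i(y)=\mathbb E\int_0^1r_i(\dot y)\,ds$.

The processes $y\vee y'$ and $y\wedge y'$ are adapted and Lipschitz. At almost every time, their derivatives are $\dot y$ and $\dot y'$ in some order. Thus they belong to $\mathcal Y_i$, and the condition on $c_i$ holds with equality. So (1) is a lattice problem, and Proposition 2 gives (7).

For an optimal control, the costs of its components in (6) add up to at most $V=\sum_iV_i$. Each is at least $V_i$, so each equals $V_i$. ∎

As in the classical Lax-Oleinik formula, the optimizer in (7) depends on the point $\mathbf x$.

## 3 Efficient algorithms

We count evaluations of $\ell$, $\Phi$ and $r_i$, and arithmetic operations and comparisons of real numbers. Errors are measured relative to $L$. For agents with bounded individual constants $L_i$, an error $\epsilon L$ is an error $O(\epsilon)$ per agent.

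Fix integers $N,M\ge1$, and let $h=1/N$. Let $A_i$ consist of $M+1$ equally spaced points from $-b_i$ to $a_i$. A *discrete control* is a sequence $\mathbf v^1,\dots,\mathbf v^N$ in $\prod_iA_i$, where $\mathbf v^j$ depends on $W$ up to time $jh$. With $\mathbf y^j=h(\mathbf v^1+\dots+\mathbf v^j)$, its cost is

$$
\mathbb E\left[h\sum_{j=1}^N\Big(\hat\ell^j(\mathbf y^j)+\sum_ir_i(v_i^j)\Big)+\Phi(\mathbf x-\mathbf y^N+\sigma W(1))\right], \tag{8}
$$

where

$$
\hat\ell^j(\mathbf z)=\frac1N\sum_{m=1}^N\ell\big(\mathbf x-\mathbf z+\sigma W((j-1)h+mh^2),\,1-jh\big).
$$

When $\sigma=0$, this average is a single evaluation of $\ell$. Let $\hat V$ be the infimum of (8).

**Lemma 3.** *Assume (A1). Every discrete control yields a control for (1) whose cost is larger by at most $6L/N$. Moreover,*

$$
V(\mathbf x,1)-\frac{6L}N\le\hat V\le V(\mathbf x,1)+\frac{7L}N+\frac{2L}M .
$$

*The last term can be omitted if all $r_i$ vanish, or if each $A_i$ is replaced by $[-b_i,a_i]$.*

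The proof is in Appendix A.1.

Under (A2), problem (8) is a lattice problem. Give mass $h$ to each time step and mass $1$ to the initial cost. The possible values of $y_i^j$ form an arithmetic progression with $jM+1$ terms. The increments of $y\vee y'$ and $y\wedge y'$ lie between those of $y$ and $y'$ and have the same sum. Hence they belong to $hA_i$, and the convexity of $r_i$ gives the condition on $c_i$.

### 3.1 Problems without noise

**Theorem 2.** *Assume (A1), (A2) and $\sigma=0$, and let $0<\epsilon\le1$. Algorithm 1, applied to (8), gives a number within $\epsilon L$ of $V(\mathbf x,1)$ and a control with cost at most $V(\mathbf x,1)+\epsilon L$. It uses $O(n\epsilon^{-5})$ evaluations and $O(n\epsilon^{-7})$ other operations. If all $r_i$ vanish, these bounds improve to $O(n\epsilon^{-4})$ and $O(n\epsilon^{-5})$. All implied constants are absolute.*

*Proof.* Take $N=Q=\lceil33/\epsilon\rceil$. Take $M=N$, or $M=1$ if all $r_i$ vanish. By Proposition 1 and Lemma 3, $J(\mathbf y^*)$ is within $25L/N$ of $V$. The corresponding control costs at most $V+31L/N$.

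Each problem in step 1 has $N$ stages, at most $NM+1$ states per stage, and $M+1$ moves per state. Dynamic programming solves it in $O(N^2M^2)$ operations. There are $nQ^3$ such problems.

The sweep is needed only at grid values, which takes $O(nNM)$ evaluations per stage and round. Consecutive evaluation points differ in one coordinate and can be updated in place. The values $J(\mathbf y^{k,q})$ are read from the sweep, by Lemma 2.

The totals are $O(nQ^2N^2M)$ evaluations and $O(nQ^3N^2M^2)$ operations. ∎

Taking $\epsilon=\delta/L$ gives absolute error $\delta$ with work polynomial in $n$ and $L/\delta$. The algorithm also certifies its answer, because $\sum_iJ_i(\bar f_i)$ is a computable lower bound for the discrete optimum.

### 3.2 Problems with noise

Let $\zeta_j$ be the path of increments of $W$ on $[(j-1)h,jh]$. We replace the law of $(\zeta_1,\dots,\zeta_N)$ by a random tree of depth $N$. Each node above the leaves has $B$ children, and each node at depth $j\ge1$ carries an independent copy of $\zeta_j$. Only $N$ points of each copy need to be simulated.

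A *tree control* assigns a vector in $\prod_iA_i$ to every node other than the root. Its cost is the average over the leaves of the expression inside the expectation in (8). Let $V_{\rm tree}$ be the minimum cost. This is again a lattice problem, with finite sets $\mathcal Y_i$.

The next lemma shows that $B$ need not depend on $n$. The reason is that Proposition 2 reduces the sampling error to the sampling errors of $n$ scalar problems.

**Lemma 4.** *Assume (A1) and (A2). If $M=N$ and $B=N^4(N^2+1)$, then $\mathbb E|V_{\rm tree}-\hat V|\le8L/N$.*

The proof is in Appendix A.2.

**Theorem 3.** *Assume (A1) and (A2), and let $0<\epsilon\le1$. Algorithm 1, applied to the sampled tree, gives a number $Z$ with*

$$
\mathbb E|Z-V(\mathbf x,1)|\le\epsilon L .
$$

*It uses at most $n(2/\epsilon)^{C/\epsilon}$ evaluations and operations, and at most $(2/\epsilon)^{C/\epsilon}$ samples of a Gaussian vector with covariance $\sigma\sigma^T$. The constant $C$ is absolute.*

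*Proof.* Take $N=M=Q=\lceil33/\epsilon\rceil$ and $Z=J(\mathbf y^*)$. Proposition 1, Lemma 4 and Lemma 3 bound the three errors by $16L/N$, $8L/N$ and $9L/N$.

The tree has at most $2B^N=N^{O(N)}$ nodes. Backward recursion on the tree solves the problems in step 1. As in Theorem 2, the work per node is $n$ times a polynomial in $N$. ∎

The matrix $\sigma$ may be degenerate, and the noise may be correlated between coordinates.

## 4 Other classes of costs

In this section, $\sigma=0$. We examine two ways of relaxing (A2).

### 4.1 General sign patterns

A *sign pattern* $\Sigma=(E_-,E_+)$ consists of two sets of unordered pairs in $\{1,\dots,n\}$, which may overlap. A function *obeys* $\Sigma$ if $\Delta_{ij}f$ can be negative only for $ij\in E_-$ and positive only for $ij\in E_+$. Thus a pair in neither set does not interact, and a pair in both sets is unrestricted.

Regard $\Sigma$ as a multigraph with two types of edges. A closed walk is *odd* if it traverses edges of $E_+$ an odd number of times. A connected component is *frustrated* if it contains an odd closed walk. Define

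$$
\omega(\Sigma)=\text{the largest size of a clique contained in a frustrated component},
$$

with $\omega(\Sigma)=0$ if no component is frustrated. The clique itself need not contain an odd closed walk.

Let $\mathcal P(\Sigma)$ be the class of problems that satisfy (A1) with $\mathbf x=0$, $r_i=0$ and $a_i=b_i=L_i=1$, and whose costs $\ell(\cdot,s)$ and $\Phi$ obey $\Sigma$. Consider randomized algorithms that, for every such problem, approximate $V(0,1)$ within $\epsilon L$ with probability at least $2/3$. Let $\mathcal N(\Sigma,\epsilon)$ be the smallest worst-case number of evaluations among these algorithms.

**Theorem 4.** *There is an absolute constant $C$ such that the following hold for every pattern $\Sigma$ on $n\ge2$ vertices, with $\omega=\omega(\Sigma)$.*

*(a) Formula (7) holds for all problems in $\mathcal P(\Sigma)$ if and only if $\omega=0$.*

*(b) For $0<\epsilon\le1$, we have $\mathcal N(\Sigma,\epsilon)\le(n/\epsilon)^{C(1+\omega)}$.*

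*(c) If $\omega\ge4$, then $\mathcal N(\Sigma,(nk)^{-C})\ge\frac13k^{\omega-3}$ for every integer $k\ge2$.*

*Consequently, a family of patterns admits a bound on $\mathcal N$ that is polynomial in $n$ and $1/\epsilon$ if and only if $\omega$ is bounded on the family.*

The proof is in Appendix B.1. The lower bound rests on the fact that a trajectory can use the same odd walk many times. The following corollary isolates the effect of state dependence.

**Corollary 1.** *Let $n\ge6$. Let $E_+$ consist of the pair $\{1,2\}$, and let $E_-$ consist of all other pairs.*

*(a) For problems in $\mathcal P(\Sigma)$ with $\ell=0$, $O(n\epsilon^{-5})$ evaluations suffice.*

*(b) For problems in $\mathcal P(\Sigma)$ with $\Phi=0$ and time-independent $\ell$, at least $\frac13k^{n-5}$ evaluations are necessary at accuracy $\epsilon=(nk)^{-C}$. Here $k\ge2$ is any integer and $C$ is absolute.*

The proof is in Appendix B.2.

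### 4.2 General interactions

Let $\Gamma$ be any set of $C^2$ functions, each defined on some $\mathbb R^d$. A *$\Gamma$-cost* is an affine function plus a finite nonnegative combination of terms

$$
\phi(\gamma_1x_{i_1}+\beta_1,\dots,\gamma_dx_{i_d}+\beta_d),\qquad\phi\in\Gamma,\quad\gamma_j\ge0,\quad\beta_j\in\mathbb R .
$$

The indices may repeat.

**Theorem 5.** *Let $\sigma=0$, and consider problems that satisfy (A1) and in which $\ell(\cdot,s)$ and $\Phi$ are $\Gamma$-costs.*

*(a) Suppose that all members of $\Gamma$ are convex, or that all are submodular. Then $V(\mathbf x,1)$ can be approximated within $\epsilon L$ with a number of evaluations and operations polynomial in $n$ and $1/\epsilon$.*

*(b) Otherwise, this approximation is NP-hard for some fixed $\epsilon>0$ that depends on $\Gamma$. This holds even when $\ell=0$, $r_i=0$, $a_i=b_i=1$, and $\Phi$ is given by a list of terms with rational coefficients.*

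The proof is in Appendix B.3.

## 5 Conclusion

With box-constrained velocities and Lipschitz submodular costs, a coupled nonconvex control problem decomposes exactly into one-dimensional problems. At fixed accuracy relative to $L$, the resulting algorithms use a number of evaluations linear in the dimension, with or without noise. Theorems 4 and 5 give two precise senses in which the submodularity assumption is sharp.

Several questions remain. We do not know whether the bound in Theorem 3 can be made polynomial in $1/\epsilon$. Theorem 4(b) counts evaluations only, so it leaves open the running time for patterns with bounded positive $\omega$, such as a long frustrated cycle. Finally, we have not optimized the exponents in Theorem 2 or tested the algorithms numerically.

## Appendix A. Some technical lemmas for the algorithms

### A.1 Proof of Lemma 3

Rounding the time argument of $\ell$ changes the expected cost by at most $hL$. So does rounding the argument of $W$ to a multiple of $h^2$. Indeed, over a time $h^2$, each coordinate of $\sigma W$ has mean absolute increment at most $h$.

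Given a discrete control, set $\boldsymbol\alpha=0$ on $[0,h)$ and $\boldsymbol\alpha=\mathbf v^j$ on $[jh,(j+1)h)$ for $1\le j<N$. This control is admissible. On the $j$-th time step, its displacement is within $2h$ of $\mathbf y^j$ in each coordinate. At time $1$, it is within $h$ of $\mathbf y^N$. The running, control and initial costs therefore change by at most $4hL$, $hL$ and $hL$. This proves the first assertion and the lower bound.

Conversely, let $\boldsymbol\alpha$ be admissible, and write

$$
\int_0^{jh}\alpha_i=h\Big(-jb_i+\beta_j\frac{a_i+b_i}M\Big).
$$

Then $0\le\beta_j-\beta_{j-1}\le M$. Replacing each $\beta_j$ by $\lfloor\beta_j\rfloor$ thus gives a discrete control.

The positions at times $jh$ change by at most $2h$. Hence the running and initial costs change by at most $5hL$ and $2hL$. Each $v_i^j$ is within $2/M$ of the mean of $\alpha_i$ over step $j$. By Jensen's inequality, the control cost increases by at most $2L/M$. It does not increase if all $r_i$ vanish or if no rounding is needed. ∎

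### A.2 Proof of Lemma 4

Apply Proposition 2 to (8). We obtain a separable minorant whose one-dimensional values $u_i$ satisfy $\sum_iu_i=\hat V$. At step $j$, the minorant is a function of $\zeta_1,\dots,\zeta_j$.

Along each branch of the tree, these variables have their original law. The same functions therefore define a separable minorant for the tree problem, almost surely. If $\tilde u_i$ are its one-dimensional values, then

$$
V_{\rm tree}\ge\sum_i\tilde u_i .
$$

Fix $i$. Subtract $f_i(\xi,0)$ from $f_i(\xi,\cdot)$ and $r_i(0)$ from $r_i$. This changes $u_i$ and $\mathbb E\tilde u_i$ by the same constant. All costs-to-go are now bounded in absolute value by $3L_i$.

The true costs-to-go satisfy

$$
U_{j-1}(z)=\mathbb E_{\zeta_j}\min_{v\in A_i}\big\{hr_i(v)+hf_i^j(z+hv)+U_j(z+hv)\big\}.
$$

Here $f_i^j$ is the minorant at step $j$, and $U_N$ is the minorant of the initial cost. Both $f_i^j$ and $U_j$ depend on $\zeta_1,\dots,\zeta_j$. The costs-to-go $\tilde U_j$ on the tree satisfy the same recursion, with the expectation replaced by the average over the children.

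Let $e_j=\mathbb E\max_z|\tilde U_j(z)-U_j(z)|$ at a node of depth $j$, so that $e_N=0$. Replacing $\tilde U_j$ by $U_j$ in the tree recursion introduces an expected maximum error of at most $e_j$. What remains is an average of $B$ conditionally independent variables, each bounded by $3L_i$ and with mean $U_{j-1}(z)$.

There are at most $N^2+1$ values of $z$. Bounding the maximum by the Euclidean norm gives

$$
e_{j-1}\le e_j+3L_i\sqrt{\frac{N^2+1}{B}}=e_j+\frac{3L_i}{N^2}.
$$

Thus $\mathbb E\tilde u_i\ge u_i-3L_i/N$, and summing over $i$ gives

$$
\mathbb EV_{\rm tree}\ge\hat V-3L/N. \tag{9}
$$

Now take a discrete control with cost at most $\hat V+\delta$. Applying it along each branch gives a tree control. Its cost $Y$ satisfies $Y\ge V_{\rm tree}$ and $\hat V\le\mathbb EY\le\hat V+\delta$.

By (A1), the cost along one branch differs from a constant by at most $5L$ in $L^2(\mathbb P)$. The running and initial costs contribute $2L$ each, and the control cost contributes $L$. The $B$ subtrees of the root are independent, so $\mathbb E|Y-\mathbb EY|\le5L/\sqrt B\le5L/N$. Together with (9), this yields

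$$
\mathbb E|V_{\rm tree}-\hat V|\le\mathbb E(Y-V_{\rm tree})+\mathbb E|Y-\hat V|\le\frac{8L}N+2\delta .
$$

Let $\delta\to0$. ∎

## Appendix B. Proofs of the results in Section 4

### B.1 Proof of Theorem 4

Give each edge the sign $\theta=1$ if it belongs to $E_-$, and $\theta=-1$ if it belongs to $E_+$. For an edge $uv$, the functions $-\theta z_uz_v$ and $|z_v-\theta z_u|$ obey $\Sigma$. Separable functions obey $\Sigma$, and so do translates and nonnegative combinations of functions that obey it.

**Step 1: the positive statements.** In a component that is not frustrated, fix a root. Reflect each coordinate that is reached from the root by a walk whose signs have product $-1$. This is well defined, and it turns all edges of the component into edges of $E_-$, as in [12]. If $\omega=0$, the reflected costs are submodular, and Theorem 1 gives (7).

In general, let $I$ be the union of the components that are not frustrated. A function that obeys $\Sigma$ splits as

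$$
f(\mathbf z)=f(\mathbf z_I,0)+\big[f(0,\mathbf z_{I^c})-f(0)\big].
$$

The control problem splits accordingly. Regard both parts as problems in dimension $n$ with $L_i=2$. After the reflections, Theorem 2 solves the first part.

For the second part, use the identity

$$
f(0,\mathbf z_{I^c})=\sum_{S\subseteq I^c}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}f(\mathbf z_{S'},0).
$$

The inner sum vanishes if $S$ contains two nonadjacent vertices. Hence all values on the grid are determined by values at points with at most $\omega$ nonzero coordinates. With $M=1$, there are at most $(1+n(N+1))^\omega$ such points per time step. Once they are evaluated, exhaustive search solves (8) without further evaluations. Lemma 3 with $N=O(1/\epsilon)$ proves (b).

**Step 2: problems in stages.** Let $g_1,\dots,g_R$ obey $\Sigma$ on $[-R,R]^n$. Suppose that they are bounded by $A\ge1$ and are $A$-Lipschitz in each variable. Consider

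$$
\min\Big\{\sum_{\nu=1}^Rg_\nu(\mathbf z^\nu):\ \mathbf z^0=0,\ \|\mathbf z^\nu-\mathbf z^{\nu-1}\|_\infty\le1\Big\}. \tag{10}
$$

Set $\tau=1/(8nAR^2)$ and $\lambda=4A/\tau^2$. Let $\chi_\nu$ be the symmetric tent function with integral $1$ supported on $[\nu/R-\tau,\nu/R]$. Then

$$
\Phi=0,\qquad\ell(\mathbf z,1-s)=\lambda^{-1}\sum_\nu\chi_\nu(s)g_\nu(R\mathbf z) \tag{11}
$$

defines a problem in $\mathcal P(\Sigma)$. Every trajectory satisfies

$$
\Big|\int\chi_\nu(s)g_\nu(R\mathbf X(s))\,ds-g_\nu(R\mathbf X(\nu/R))\Big|\le nAR\tau=\frac1{8R}. \tag{12}
$$

The sequences $R\mathbf X(\nu/R)$ are exactly the feasible sequences in (10). Thus $\lambda V(0,1)$ is within $1/8$ of the value of (10).

**Step 3: storing and copying coordinates.** Write $\mathbf y^\nu=\mathbf z^\nu-\mathbf d^\nu$, with offsets $\mathbf d^\nu$ defined below and $\mathbf d^1=0$. The vector $\mathbf y^1$ ranges over $[-1,1]^n$. Each stage $\nu\ge2$ carries one of two instructions.

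- *Hold.* Set $\mathbf d^\nu=\mathbf d^{\nu-1}+\mathbf 1$ and
$$P_\nu=\sum_i(y_i^{\nu-1}-y_i^\nu).$$
- *Copy from $u$ to $v$ along an edge of sign $\theta$.* Set $\mathbf d^\nu=\mathbf d^{\nu-1}+\mathbf 1-\mathbf e_v$ and
$$P_\nu=|y_v^\nu-\theta y_u^\nu|+\sum_{i\ne v}(y_i^{\nu-1}-y_i^\nu).$$

Each difference in these sums equals $1-(z_i^\nu-z_i^{\nu-1})$, which is nonnegative by the speed constraint. So these linear terms act as absolute values.

Define the *ideal run* by $\bar{\mathbf y}^1=\mathbf y^1$. A hold leaves $\bar{\mathbf y}$ unchanged, and a copy replaces $\bar y_v$ by $\theta\bar y_u$. By induction, every feasible sequence satisfies

$$
\|\mathbf y^\nu-\bar{\mathbf y}^\nu\|_\infty\le P:=P_2+\dots+P_R .
$$

The ideal run has $P=0$. It is feasible if $\|\mathbf y^1\|_\infty\le\frac12$, or if all instructions are holds.

We use objectives of the form

$$
G(\mathbf y^1)-w\sum\theta\,y_u^\nu y_v^\nu+3R^2wP. \tag{13}
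$$

Here $G$ obeys $\Sigma$ and $w>0$. The sum contains at most one product per stage, taken along an edge $uv$ of sign $\theta$. Grouping the terms by stage puts (13) in the form (10).

Since $|y_i^\nu|\le2R$ and $|\bar y_i^\nu|\le1$, each product differs from its ideal value by at most $3RP$. Therefore *the cost of every feasible sequence is at least the cost of the ideal run with the same $\mathbf y^1$*.

**Step 4: failure of the formula.** Suppose that $\omega>0$. A shortest odd closed walk is a cycle $u_1,\dots,u_R,u_{R+1}=u_1$, possibly formed by two parallel edges. Its signs $\theta_\nu$ have product $-1$.

In (13), use only holds, take $G=0$ and $w=1$, and place the product for the $\nu$-th edge at stage $\nu$. The ideal cost is

$$
-\sum_\nu\theta_\nu\,y^1_{u_\nu}y^1_{u_{\nu+1}} .
$$

This is affine in each variable. At every vertex of the cube, at least one of its terms equals $+1$, so it is at least $2-R$. Hence $\lambda V(0,1)\ge2-R-\frac18$.

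For $\eta\in\{\pm1\}^n$, let $\mathbf X^\eta$ be the piecewise linear trajectory with $\mathbf y^\nu=\eta$ for all $\nu\ge1$. Its $i$-th component depends only on $\eta_i$. Take any family in $\mathcal S$, and bound $V_i$ by the average cost of the two possible components. For every piecewise constant choice of $\eta(s)$, we obtain

$$
\sum_iV_i\le\frac12\int_0^1\Big[\ell\big(\mathbf X^{\eta(s)}(s),1-s\big)+\ell\big(\mathbf X^{-\eta(s)}(s),1-s\big)\Big]ds .
$$

On the support of $\chi_\nu$, choose $\eta$ with $\theta_\nu\eta_{u_\nu}\eta_{u_{\nu+1}}=1$. The terms of $g_\nu$ that come from $P$ are linear in $\mathbf y^\nu$, so they cancel between $\eta$ and $-\eta$. By (12),

$$
\lambda\sum_iV_i\le-R+\tfrac18<\lambda V(0,1).
$$

This completes the proof of (a).

**Step 5: the lower bound.** Let $S$ be a clique of size $\omega\ge4$ in a frustrated component. Take a shortest odd closed walk that meets $S$. Its length is at most $3n$, since one can walk to an odd cycle, go around it, and return.

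This walk visits $S$ at most three times. Otherwise, choose four visits in cyclic order, and cut the walk at the first and third. Close both pieces with the same edge of $S$, or with no edge if these two vertices coincide. Both new walks are shorter and meet $S$, and one of them is odd. This is a contradiction.

So $m=\omega-3$ vertices of $S$, which we label $1,\dots,m$, lie off the walk. Let $v\in S$ lie on it. For each pair in $S$, fix an edge and denote its sign by $\theta_{ij}$.

For each pair $i<j\le m$ in turn, copy from $i$ to $v$. If necessary, also copy once around the odd walk, which reverses the sign. We can thus arrange that

$$
\bar y_v=-\theta_{ij}\theta_{vj}\,y_i^1 .
$$

At that stage, include the product $-w\theta_{vj}y_vy_j$. The coordinates $1,\dots,m$ are never overwritten, so its ideal value is $w\theta_{ij}y_i^1y_j^1$. The number of stages is $R=O(n^3)$.

Divide $[-\frac12,\frac12]^m$ into $k^m$ equal cubes. For the cube with center $\mathbf c$, define

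$$
F_{\mathbf c}(\mathbf y)=-\prod_{j=1}^m\big(1-2k|y_j-c_j|\big)^+ .
$$

Let $F$ be either $0$ or one of these functions. Take $w=4k^2$ and

$$
G(\mathbf y)=F(\mathbf y)-w\sum_{i<j\le m}\theta_{ij}y_iy_j .
$$

Since $|\Delta_{ij}F|\le4k^2\delta\delta'$, the function $G$ obeys $\Sigma$. In the ideal run, all products cancel and the cost is $F(\mathbf y^1)$. By Step 3, the value of (10) is $0$ if $F=0$, and $-1$ otherwise.

The numbers $A$ and $\lambda$ can be chosen independently of $F$, and they are polynomial in $n$ and $k$. For a large absolute constant $C$, an error $(nk)^{-C}L$ is at most $1/(4\lambda)$. An approximation with this error distinguishes the two cases.

The functions $F_{\mathbf c}$ are nonzero on disjoint sets. Hence each evaluation distinguishes $F=0$ from at most one $F_{\mathbf c}$. Suppose that an algorithm makes at most $T$ evaluations, and choose $\mathbf c$ uniformly at random. With the same random seed, its runs on $0$ and on $F_{\mathbf c}$ differ with probability at most $T/k^m$. Success requires this probability to be at least $1/3$. This proves (c).

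The last assertion of the theorem follows from (b), and from (c) by letting $k\to\infty$. ∎

### B.2 Proof of Corollary 1

For (a), fix $X_1(1)$ at each point of a grid of size $O(1/\epsilon)$. The initial cost is submodular in the other coordinates. Theorem 2 solves each remaining problem with $O(n\epsilon^{-4})$ evaluations.

For (b), apply Step 5 to the first $n-2$ coordinates, where $\omega=n-2$. Let $\tilde\ell(\mathbf z,s)=\ell(\mathbf z,1-s)$ be given by (11), extended by zero to $s<0$. It is $1$-Lipschitz in $s$. Its mixed differences in $z_i$ and $s$ have absolute value at most $R\delta\delta'$.

Use the last two coordinates $p$ and $p'$ as clocks, and set

$$
\ell^*(\mathbf z,p,p')=\tilde\ell(\mathbf z,p)-R(p+p')\sum_iz_i-(nR+1)(p-p').
$$

This time-independent function obeys $\Sigma$. On $[-1,1]^n$, it is nonincreasing in $p$ and nondecreasing in $p'$. It is therefore optimal to take $p(s)=s$ and $p'(s)=-s$.

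The new value is the old value minus $nR+1$. Dividing $\ell^*$ by a factor polynomial in $n$ restores $L_i=1$. The argument of Step 5 now applies unchanged. ∎

### B.3 Proof of Theorem 5

**Part (a).** The operations that define $\Gamma$-costs preserve both convexity and submodularity. The submodular case is Theorem 2. In the convex case, use Lemma 3 with $A_i=[-b_i,a_i]$ and $N=O(1/\epsilon)$. Then (8) is the minimization of a Lipschitz convex function of $nN$ variables on a box. The ellipsoid method solves it from function values in polynomially many steps [11, Section 4.3].

**Part (b).** Let $\mathcal Q$ be the set of quadratic forms in $(u,v)$ that are limits of $\Gamma$-costs in $C^1([-1,1]^2)$. It is a convex cone, closed under exchanging or identifying the variables.

Let $\phi\in\Gamma$, and let $\mathbf d$ and $\mathbf d'$ be nonnegative vectors with disjoint supports. Subtract the affine part from $\phi(\boldsymbol\beta+\delta(u\mathbf d+v\mathbf d'))$, multiply by $2\delta^{-2}$, and let $\delta\downarrow0$. This shows that

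$$
(u\mathbf d+v\mathbf d')^T\,\nabla^2\phi(\boldsymbol\beta)\,(u\mathbf d+v\mathbf d')\in\mathcal Q .
$$

Some member of $\Gamma$ is not convex. Take for $\mathbf d$ and $\mathbf d'$ the positive and negative parts of a direction of negative curvature, and symmetrize in $u$ and $v$. We obtain

$$
p_1=2A_1uv+B_1(u^2+v^2)\in\mathcal Q,\qquad B_1<A_1 .
$$

Some member of $\Gamma$ is not submodular. Taking two coordinate vectors, we obtain in the same way

$$
p_2=2A_2uv+B_2(u^2+v^2)\in\mathcal Q,\qquad A_2>0 .
$$

We claim that $\mathcal Q$ contains a form

$$
p(u,v)=2uv+\kappa(u^2+v^2),\qquad\kappa<1 .
$$

If $A_1>0$, take $p=p_1/A_1$. Otherwise, $p_1(u,u)$ is a negative multiple of $u^2$, so $-u^2-v^2\in\mathcal Q$. Adding a large multiple of this form to $p_2/A_2$ proves the claim.

Let $E$ be the edge set of a graph without isolated vertices. Use two variables $u_i,u_i'\in[-1,1]$ for each vertex. Fix an integer $w\ge(2+2|\kappa|)/(1-\kappa)$, and define

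$$
\Phi_0=\sum_{ij\in E}\big[p(u_i,u_j)+w\,p(u_i,u_i')+w\,p(u_j,u_j')\big].
$$

On $[-1,1]^2$, we have $|\partial_up|\le2+2|\kappa|$ and

$$
p(u,u')-p(1,-1)=(u+u')^2+(1-\kappa)(2-u^2-u'^2)\ge(1-\kappa)(1-|u|).
$$

Hence moving each $u_i$ to a nearest endpoint and setting $u_i'=-u_i$ does not increase $\Phi_0$. It follows that

$$
\min\Phi_0=\big(2+2\kappa+4w(\kappa-1)\big)|E|-4\operatorname{MaxCut}.
$$

Replace $p$ by a fixed $\Gamma$-cost with rational coefficients whose $C^1$ distance from $p$ is at most $1/(100(1+2w))$. This gives a $\Gamma$-cost $\Phi$ with $|\Phi-\Phi_0|\le|E|/100$. It satisfies (A1) with $L\le C_\Gamma|E|$.

For the data in (b), $V(0,1)$ is the minimum of $\Phi$ on the cube. With $\epsilon=1/(100C_\Gamma)$, an approximation of $V(0,1)$ within $\epsilon L$ determines $\operatorname{MaxCut}$ within $|E|/100$. Since $\operatorname{MaxCut}\ge|E|/2$, this approximates its value within a factor $49/51$. By [13], approximating this value within any fixed factor larger than $16/17$ is NP-hard. ∎
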